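# The Exact Regret of Smooth Partial Lotteries

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial lottery selects $k$ of $n$ candidates at random, with probabilities determined by their review scores. Goldberg, Fanti and Shah (2026) require these probabilities to be Lipschitz in the scores and ask how much utility this costs. They determine the minimax regret up to a factor of $1-k/n$ and leave the gap open. We close it by finding the exact minimax regret for every $n$, every $k$ and every smoothness level. The result covers the mean, median, minimum and maximum review score. The optimum is attained by a new rule, the *Leave-One-Out Lottery*. For $2\le k\le n-2$, no choice of slope lets the Clipped Linear Lottery attain it. We also show that the Clipped Linear Lottery is nearly optimal on every instance. No anonymous, equally smooth rule based on the candidates' utilities ever beats it by more than half the utility of one perfect candidate. This constant is sharp.

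## 1 Introduction

Funders, admissions offices and program committees choose a fixed number of candidates using review scores. A hard cutoff lets a small change in one review decide an outcome, and some of these institutions now use partial lotteries instead. Goldberg, Fanti and Shah (2026), hereafter GFS, observed that lotteries with fixed tiers have the same problem at the tier boundaries. They proposed that a lottery be *$L$-smooth*: the total change in selection probabilities should be at most $L$ times the total change in scores.

Smoothness causes regret, since the best $k$ candidates cannot always be selected. Let $D$ be the Lipschitz constant of the utility; for the mean of $m$ reviews, $D=1/m$. The main result of GFS is that, for $L\ge D(1-k/n)$, the minimax regret $R^*$ satisfies
$$
\frac{k(1-k/n)^2D}{2L}\;\le\;R^*\;\le\;\frac{k(1-k/n)D}{2L}.
$$
The upper bound comes from their Clipped Linear Lottery. The bounds differ by a factor of two when half the candidates are selected, and by a factor of $n$ when $k=n-1$. We determine $R^*$ exactly. Table 1 gives examples.

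| $(n,k)$ | GFS lower bound | Exact value (rounded) | GFS upper bound |
|---|---|---|---|
| $(4,2)$ | 0.25 | 0.34 | 0.50 |
| $(100,10)$ | 4.05 | 4.45 | 4.50 |
| $(100,50)$ | 6.25 | 12.28 | 12.50 |
| $(100,90)$ | 0.45 | 4.45 | 4.50 |

*Table 1: Minimax regret in units of $D/L$, for $L\ge D$.*

Our **main contributions** are:

1. **An exactly optimal lottery.** We construct the Leave-One-Out Lottery and prove that it is $L$-smooth. We bound its regret by an explicit function of $n$, $k$ and $L/D$.

2. **A matching lower bound.** We show that four score profiles and their relabelings force the same regret on every $L$-smooth rule. This gives $R^*$ for all parameters (Theorem 1).

3. **Instance-wise near-optimality of the Clipped Linear Lottery.** The worst-case regret of this simpler rule is at most $(1+2/n)R^*$. On each utility profile, up to relabeling, no $L$-smooth rule improves on it by more than $\min\{D/L,\,L/(4D)\}\le\frac12$. This bound is independent of $n$ and $k$, and is sharp (Theorem 6).

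## 2 Related Work

**Smooth Partial Lotteries.** The model and the minimax problem are due to GFS, the closest work to ours. Their lower bound compares a profile of equal scores with one in which $k$ scores have been raised. Our results show that their bound is exact for $k=1$. For larger $k$ we move one candidate at a time and use the symmetry between tied candidates. Epasto et al. (2020) earlier studied Lipschitz rules for selecting a single option, and obtained tradeoffs that are optimal up to constant factors for several distances.

**The Clipped Linear Lottery.** This rule is known as sparsemax for $k=1$ (Martins and Astudillo, 2016) and as Rankmax (Kong et al., 2020). Bairaktari, Nguyen and Ullman (2021) proved that it maximizes utility on every instance subject to Individual Fairness. GFS showed that smoothness does not imply Individual Fairness. Our Lemma 7 shows that smoothness and anonymity imply an approximate form of it. Comparing rules on each instance up to relabeling follows the order-oblivious instance optimality of Afshani, Barbay and Chan (2017).

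**Techniques.** Our lottery is built from thresholds computed from the *other* candidates' scores. The analogous device in auctions is the leave-one-out rebate (Guo and Conitzer, 2009; Moulin, 2009). We handle ties by isotonic regression (Barlow et al., 1972), called ironing by Myerson (1981). Our clipping step uses a comparison argument of the kind familiar from complementarity problems with off-diagonally antitone maps (Tamir, 1974).

## 3 Problem Formulation

**Randomized Selection Rule.** There are $n$ candidates with $m$ reviews each, forming a matrix $X\in[0,1]^{n\times m}$. A funder selects $k$ candidates and rejects $\ell=n-k$, where $k,\ell\ge1$. We identify a selection rule with its marginal probabilities
$$p(X)\in\mathcal C=\Big\{p\in[0,1]^n:\textstyle\sum_ip_i=k\Big\}.$$
Every point of $\mathcal C$ can be implemented by systematic sampling (Madow, 1949).

**Smoothness.** For $L>0$, a rule is *$L$-smooth* if $\|p(X)-p(X')\|_1\le L\sum_{i,j}|X_{ij}-X'_{ij}|$ for all $X,X'$.

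**Utility.** Candidate $i$ has utility $u_i(X)=f(X_i)$, where $X_i$ is row $i$ and $f:[0,1]^m\to[0,1]$ is $D$-Lipschitz in $\|\cdot\|_1$. For $v,p\in\mathbb R^n$, put
$$r(v,p)=\max_{q\in\mathcal C}\langle v,q-p\rangle .$$
The regret of a rule on $X$ is $r(u(X),p(X))$. The minimax regret $R^*$ is the least worst-case regret of an $L$-smooth rule.

A lower bound in terms of $D$ needs $D$ to be attained. We assume throughout that there are rows $\xi(t)$, for $t\in[0,1]$, with
$$f(\xi(t))=t,\qquad \|\xi(t)-\xi(t')\|_1=|t-t'|/D.$$
This holds with $D=1/s$ whenever $f$ averages $s$ consecutive order statistics. Indeed, sorting does not increase $\|\cdot\|_1$ distances, and we can take $\xi(t)=(0,\dots,0,t,\dots,t,1,\dots,1)$ with $t$ in the averaged positions. The mean, trimmed means, median, minimum and maximum all have this form.

**Score Rules.** Let $w=L/(2D)$, and call $v=w\,u(X)\in[0,w]^n$ the vector of *scores*. A *smooth score rule* is a map $p:[0,w]^n\to\mathcal C$ with $\|p(v)-p(v')\|_1\le2\|v-v'\|_1$. Because the budget is fixed, such a rule has the following property.

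> **(S)** If one score changes by $t\ge0$, the increases in probability total at most $t$, and so do the decreases.

A smooth score rule gives the $L$-smooth rule $X\mapsto p(w\,u(X))$, whose regret is $r(v,p(v))/w$.

Conversely, evaluating an $L$-smooth rule on the matrix with rows $\xi(v_i/w)$ gives a smooth score rule. Averaging over all relabelings of the candidates preserves smoothness. It also makes the rule *anonymous*, meaning that permuting $v$ permutes $p(v)$ in the same way. For the averaged rule, $r(v,p(v))/w$ is the average regret of the original rule over the relabeled matrices. It therefore suffices to prove lower bounds for anonymous smooth score rules.

Finally, replacing $p(v)$ by $\mathbf 1-p(w\mathbf 1-v)$ exchanges $k$ and $\ell$ while preserving smoothness and worst-case regret. So $R^*$ is symmetric in $k$ and $\ell$.

## 4 Optimal Smooth Lottery Design

In this section we assume $k\le\ell$, which loses no generality. Define
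$$
\psi(t)=\frac{k-1}{n}-\Big(1-\frac1\ell\Big)t-\frac{3t^2}{4\ell},
\qquad
\Gamma(t)=\frac{\ell}{n+\ell+1-nt-nt^2/(4\ell)}.
$$
On $[0,\frac12]$, the function $\psi$ strictly decreases and $\Gamma$ strictly increases. Since $0\le\frac{k-1}{n}\le\frac{\ell-1}{2\ell}$, the function $\psi$ has a root in this interval, namely
$$
\varepsilon_*=\tfrac23\Big(\sqrt{(\ell-1)^2+3\ell(k-1)/n}-(\ell-1)\Big).
$$
Put $\delta_0=\Gamma(0)$ and $\delta_*=\Gamma(\varepsilon_*)$.

**Theorem 1 (Exact minimax regret).** *For all $1\le k\le\ell$ and all $w=L/(2D)>0$,*
$$
R^*=\begin{cases}
\dfrac{k\ell}{n}\Big(1-\dfrac{\ell+1}{\ell}\,w\Big), & w\le\delta_0,\\[2ex]
k\,w\,\big(1-\Gamma^{-1}(w)\big), & \delta_0\le w\le\delta_*,\\[1ex]
\dfrac{k(1-\varepsilon_*)\,\delta_*^2}{w}, & w\ge\delta_*.
\end{cases}
$$

The denominator of $\Gamma(\varepsilon_*)$ equals $2\ell+2-n\varepsilon_*/\ell+n\varepsilon_*^2/(2\ell)\ge2\ell$. Hence $\delta_*\le\frac12$, and the third case applies whenever $L\ge D$.

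To treat the three cases together, let $\delta=\min\{w,\delta_*\}$. Let $\varepsilon=0$ if $\delta\le\delta_0$, and $\varepsilon=\Gamma^{-1}(\delta)$ otherwise. Set
$$
\mu=\frac{k\ell}{n}\Big(1-\delta-\frac\delta\ell+\frac{n\varepsilon^2\delta}{4\ell^2}\Big)
=k(1-\varepsilon)\delta+\frac{k\ell}{n}\Big(1-\frac{\delta}{\Gamma(\varepsilon)}\Big).\tag{1}
$$
Theorem 1 then says that $R^*=\delta\mu/w$. The definitions give two facts.

- **(F1)** $\mu\ge k(1-\varepsilon)\delta$. If the inequality is strict, then $\varepsilon=0$ and $\delta=w$.
- **(F2)** $\psi(\varepsilon)\ge0$. If the inequality is strict, then $\delta=w$.

Section 4.1 gives the upper bound and Section 4.2 the lower bound.

### 4.1 Leave-One-Out Lottery

The Clipped Linear Lottery subtracts one common threshold from all scores. Our rule gives each candidate a threshold of their own.

**Definition (Threshold map).** A *threshold map* is a continuous anonymous map $\tau:[0,w]^n\to\mathbb R^n$ such that every $\tau_i$ is nondecreasing in every coordinate and $\sum_i\tau_i(v)=\sum_iv_i-k$.

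Given a threshold map and scores $v$, we obtain probabilities by solving
$$
z=\tau(z)+\operatorname{clip}(v-\tau(z)),\quad z\in[0,w]^n,
\qquad\text{and setting}\qquad
p(v)=\operatorname{clip}(v-\tau(z)).\tag{2}
$$
Here $\operatorname{clip}$ truncates each coordinate to $[0,1]$. Lemma 8 in the appendix shows that $p(v)$ is well defined. If $v-\tau(v)$ already lies in $[0,1]^n$, then $z=v$ is a solution and $p(v)=v-\tau(v)$.

The *Leave-One-Out Lottery* is rule (2) with the following threshold map. For $k=1$, $\tau_i(v)$ is the mean of the other scores minus $1/n$. For $k\ge2$, $\tau$ is given by Algorithm 1, which uses the constants
$$
c=\frac{1-\varepsilon}{\ell},\qquad \beta=\frac\varepsilon\ell,\qquad a=\frac{1-\ell c}{k-1},\qquad a'=\frac{1-kc}{\ell-1},
$$
the function $\omega(t)=c(t-\delta)+\beta t/4$, and the index sets
$$T=\{1,\dots,k\},\quad B=\{k+1,\dots,n\},\quad H=T\setminus\{k\},\quad J=B\setminus\{k+1\}.$$
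We write $\bar v_S$ for the mean of $v$ over $S$.

---

**Algorithm 1: Thresholds of the Leave-One-Out Lottery**

*Input:* scores sorted so that $v_1\ge\dots\ge v_n$.

1. **Linear rule.** Let $K$ be the symmetric matrix with zero diagonal whose other entries are $a$ within $T$, $a'$ within $B$, and $c$ between $T$ and $B$. Its rows sum to $1$. Set
$$F^0=\Big(1-\frac\mu k\Big)\mathbf 1_T+\frac\mu\ell\,\mathbf 1_B+(I-K)(v-\delta\mathbf 1_T).$$

2. **Leave-one-out corrections.** Let $y=\bar v_H-v_k$ and $x=v_{k+1}-\bar v_J$. For $j\in B$ and $i\in T$, set
$$
\begin{aligned}
\Delta_j&=\bar v_H-\bar v_{B\setminus\{j\}}, & P_j&=\beta\big(y-\ell\,\omega(\Delta_j)\big)_+,\\
\Delta_i&=\bar v_{T\setminus\{i\}}-\bar v_J, & Q_i&=\beta\big(x-k\,\omega(\Delta_i)\big)_+.
\end{aligned}
$$
Write $P=P_{k+1}$ and $Q=Q_k$.

3. **Balancing.** For $i\in H$ and $j\in J$, let $M_{ij}=\max\{P+(\ell-1)P_j,\;Q+(k-1)Q_i\}$. Set $F^1_k=F^0_k-Q$, $\;F^1_{k+1}=F^0_{k+1}+P$, and
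$$
F^1_i=F^0_i-\sum_{j\in J}\frac{M_{ij}-Q}{(k-1)(\ell-1)}\quad(i\in H),\qquad
F^1_j=F^0_j+\sum_{i\in H}\frac{M_{ij}-P}{(k-1)(\ell-1)}\quad(j\in J).
$$

4. **Ironing.** Return as $\tau(v)$ the nondecreasing sequence closest to $v-F^1$ in Euclidean distance.

---

The linear rule has regret at most $\delta\mu$, but it can jump when candidates $k$ and $k+1$ change places. Steps 2 and 3 move probability from $T$ to $B$ as these two candidates approach each other. They move enough to close the jump, and step 4 removes any overshoot.

#### 4.1.1 Smoothness

**Theorem 2 (Smoothness of the Leave-One-Out Lottery).** *The Leave-One-Out Lottery is an anonymous smooth score rule, and hence is $L$-smooth. Raising a candidate's score never lowers that candidate's probability and never raises anyone else's.*

Without clipping, the reason is simple. Raising one score by $t$ raises the thresholds by nonnegative amounts that total $t$. The candidate gains at most $t$, and the others together lose the same amount. Appendix A.1 shows that clipping preserves this property and that Algorithm 1 defines a threshold map.

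#### 4.1.2 Regret

**Theorem 3 (Regret of the Leave-One-Out Lottery).** *On every review matrix, the Leave-One-Out Lottery has regret at most $\delta\mu/w$.*

The regret of the linear rule falls below $\delta\mu$ by at least a quadratic form in $v-\delta\mathbf 1_T$. Appendix A.2 shows that this saving always pays for the corrections.

### 4.2 Regret Lower Bound

**Theorem 4 (Regret lower bound).** *Every $L$-smooth selection rule has worst-case regret at least $\delta\mu/w$.*

Theorems 2–4 together prove Theorem 1.

The proof, in Appendix A.3, starts from $k$ scores equal to $\delta$ and $\ell$ scores equal to $0$. We either lower one high score or raise one low score to the same intermediate value. In the first profile, low regret and smoothness force the low candidates to have small probability. In the second, they force the high candidates to have large probability. Up to relabeling, the two profiles differ only in that one candidate moves from low to high, and smoothness limits that candidate's gain.

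## 5 Comparison with the Clipped Linear Lottery

In terms of scores, the Clipped Linear Lottery of GFS is $q(v)=\operatorname{clip}(v+b\mathbf 1)$, with $b$ chosen to make the probabilities sum to $k$. In this section $k$ may exceed $\ell$.

### 5.1 Worst-Case Regret

**Corollary 5.** *For every $L>0$, the worst-case regret of the Clipped Linear Lottery is at most*
$$\Big(1+\frac1{\max\{k,\ell\}}\Big)R^*\le\Big(1+\frac2n\Big)R^*.$$
*If $2\le k\le n-2$, then every $L$-smooth rule of the form $\operatorname{clip}(sv+b\mathbf 1)$, with a fixed slope $s\ge0$, has worst-case regret strictly greater than $R^*$.*

The proof is in Appendix A.4.

### 5.2 Regret on Every Instance

A minimax guarantee leaves open whether another smooth rule does much better on the profiles a funder actually sees. The next theorem excludes this, even for a rule designed with the profile in mind.

**Theorem 6 (Instance-wise near-optimality).** *Fix any $L$-smooth rule $p$ and any $u\in[0,1]^n$. There is a review matrix $X$, with $u(X)$ a permutation of $u$, on which*
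$$
\langle u(X),p(X)\rangle\;\le\;\langle u(X),q(w\,u(X))\rangle+\tfrac12\min\{w,1/w\}.
$$
*If $p$ is anonymous and depends only on the utilities, this holds on every $X$. For each $w>0$, no smaller additive term is valid for all $n$ and $k$.*

The main step is an approximate form of Individual Fairness. Exact fairness would require $p_i-p_j\le v_i-v_j$ whenever $v_i\ge v_j$. The lemma bounds the *sum* of one candidate's violations, however many other candidates are involved.

**Lemma 7 (Crossing lemma).** *Let $p=p(v)$ be the output of an anonymous smooth score rule at $v_1\ge\dots\ge v_n$. For $i<j$, put $E_{ij}=\big((p_i-p_j)-(v_i-v_j)\big)_+$. Then for all $i<j$,*
$$\sum_{i<h\le j}E_{ih}\le v_i-v_j\qquad\text{and}\qquad\sum_{i\le h<j}E_{hj}\le v_i-v_j.$$

Both results are proved in Appendix A.5.

## 6 Discussion

The minimax problem of GFS has an explicit solution for all parameters. For large $n$, nearly all of their gap was in the lower bound. The Clipped Linear Lottery is usually not exactly optimal, but Theorem 6 shows that a funder gives up little by choosing it for its simplicity.

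**Limitations.** Our lower bounds need the Lipschitz constant of the utility to be attained along a path, as assumed in Section 3. Theorems 2 and 3 do not need this. The Leave-One-Out Lottery is harder to explain to applicants than the Clipped Linear Lottery. We give a convergent iteration for (2) but no bound on its running time.

**Future work.** It would be useful to know the exact regret under quotas for groups of candidates, and whether Theorem 6 extends to that setting.

## Appendix A: Proofs

**Notation for Algorithm 1.** Let $2\le k\le\ell$. Put
$$\Delta=\bar v_H-\bar v_J=\Delta_k=\Delta_{k+1},\qquad e=\Delta-\delta,\qquad \gamma=c+\beta/4,$$
so that $\gamma$ is the slope of $\omega$. We have $\varepsilon\le\frac12$, $a=\frac{\varepsilon}{k-1}$ and $a'=\frac{\ell-k+k\varepsilon}{\ell(\ell-1)}\ge\frac{\varepsilon}{\ell-1}$. Therefore
$$
c+\beta\le\frac1{\max\{k,\ell\}},\qquad 0\le\beta\le\min\{c,a,a'\}.\tag{3}
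$$

By *reflection* we mean replacing $v$ by $w\mathbf 1-v$, complementing the probabilities and reversing the order of the candidates. It preserves the formulas of Algorithm 1 and exchanges
$$k\leftrightarrow\ell,\quad T\leftrightarrow B,\quad H\leftrightarrow J,\quad a\leftrightarrow a',\quad x\leftrightarrow y,\quad P\leftrightarrow Q.$$
In analyzing the algorithm, we use reflection only for arguments whose sole assumptions on the constants are $k,\ell\ge2$ and the symmetric conditions (3).

### A.1 Smoothness of the Leave-One-Out Lottery (Theorem 2)

**Lemma 8 (Clipping).** *Let $\tau$ be a threshold map and $F(z)=z-\tau(z)$. Then (2) has a solution $z$ for every $v$, and $p(v)=F(z)$ does not depend on the solution chosen. The map $p$ is an anonymous smooth score rule with the monotonicity property in Theorem 2. Moreover, $r(v,p(v))\le r(z,F(z))$.*

*Proof.* *Existence.* Coordinate $i$ of the map $z\mapsto\tau(z)+\operatorname{clip}(v-\tau(z))$ is the median of $\tau_i(z)$, $v_i$ and $\tau_i(z)+1$. The map is therefore continuous and nondecreasing. Anonymity gives $\tau_i(t\mathbf 1)=t-k/n$, so $-k/n\le\tau_i\le w-k/n$ on the cube $[0,w]^n$. Hence the map sends the cube into itself, and its iterates from $0$ increase to a fixed point $z$.

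At any fixed point, $p=F(z)$ lies in $\mathcal C$, and
$$
z_i<v_i\Rightarrow p_i=1,\qquad z_i>v_i\Rightarrow p_i=0.\tag{4}
$$
Thus $\langle v-z,q-p\rangle\le0$ for every $q\in\mathcal C$, which proves the regret inequality.

*Comparison.* Let $v\le v'$ coordinatewise, with any solutions $z,z'$ and corresponding outputs $p,p'$. We claim that
$$
p'_i-p_i\le v'_i-v_i\quad\text{for all }i.\tag{5}
$$
Let $z^-$ be the coordinatewise minimum of $z$ and $z'$, and let $N=\{i:z'_i<z_i\}$.

For $i\in N$, either $z_i>v_i$ or $z'_i<v'_i$, so $p'_i\ge p_i$ by (4). Monotonicity of $\tau$ now gives $F_i(z^-)\ge p'_i\ge p_i$ for $i\in N$. It also gives $F_i(z^-)\ge p_i$ for $i\notin N$. Both $F(z^-)$ and $p$ sum to $k$. Hence $F(z^-)=p$, and $p'_i=p_i$ on $N$.

To prove (5), we may suppose $p'_i>p_i$. Then $i\notin N$, and (4) gives $z'_i\le v'_i$ and $z_i\ge v_i$. Therefore
$$p'_i-p_i=F_i(z')-F_i(z^-)\le z'_i-z_i\le v'_i-v_i.$$

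Taking $v=v'$ in (5) gives uniqueness of $p(v)$, and anonymity follows. Taking $v'-v$ supported on one coordinate gives the monotonicity property. Finally, (5) and the fixed budget give $\|p'-p\|_1\le2\|v'-v\|_1$. For an arbitrary pair $v,v'$, compare each with their coordinatewise minimum and add the two bounds. ∎

For $k=1$, the stated $\tau$ is clearly a threshold map. For $k\ge2$ we need two more lemmas.

**Lemma 9.** *On sorted vectors in $[0,w]^n$:*

1. *$\sum_iF^1_i=k$;*
2. *each coordinate of $v-F^1(v)$ is nondecreasing in each score;*
3. *if $v_i=v_{i+1}$, then $F^1_i\le F^1_{i+1}$.*

*Proof.* *Part 1.* The vector $F^0$ sums to $k$. Step 3 removes the average of the $M_{ij}$ from $T$ and adds it to $B$.

*Part 2.* Up to a constant, $v-F^0=Kv$. The affine function $y-\ell\omega(\Delta_j)$ has coefficient $-1$ on $v_k$ and $0$ on $v_j$. Its coefficient is $\frac{1-\ell\gamma}{k-1}$ on each score in $H$, and $\frac{\ell\gamma}{\ell-1}$ on each score in $B\setminus\{j\}$. By (3), these last two numbers lie in $[0,1]$.

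So $P_j$ is independent of $v_j$, is $\beta$-Lipschitz in each score, and is nondecreasing in every score except $v_k$. By reflection, $Q_i$ is independent of $v_i$, is $\beta$-Lipschitz in each score, and is nonincreasing in every score except $v_{k+1}$.

Every off-diagonal entry of $K$ is at least $\beta$. Hence $(Kv)_i+Q_i$ is nondecreasing for each $i\in T$, which settles coordinate $k$. For $i\in H$, the function $v_i-F^1_i$ is, up to a constant, the average over $j\in J$ of
$$
\max\Big\{(Kv)_i+Q_i,\;\;(Kv)_i+\frac{P+(\ell-1)P_j-Q}{k-1}\Big\}.
$$
The second entry could decrease only in $v_k$ or $v_{k+1}$. Its slopes in these scores are at least $a-\frac{\ell\beta}{k-1}\ge0$ and $c-\beta\ge0$, respectively. So both entries are nondecreasing. The coordinates in $B$ follow by reflection.

*Part 3.* Ties within $H$ or within $J$ give equality by symmetry. If $v_{k-1}=v_k$, then $F^0_{k-1}=F^0_k$ and $Q_{k-1}=Q$. Step 3 subtracts at least $Q_{k-1}$ from $F^0_{k-1}$, so $F^1_{k-1}\le F^1_k$. The tie $v_{k+1}=v_{k+2}$ follows by reflection.

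It remains to treat $v_k=v_{k+1}$, where $x+y=\Delta$. Coordinates $k$ and $k+1$ of $(I-K)(v-\delta\mathbf 1_T)$ are $-y+\ell ce-cx$ and $x-kce+cy$. By (1), $1-\mu/k-\mu/\ell=\delta(1+c+\beta-n\beta^2/4)$. Hence
$$F^0_k-F^0_{k+1}=\delta(\beta-n\beta^2/4)+(nc-1-c)e.$$
Dropping the positive parts in $P$ and $Q$ gives
$$P+Q\ge\beta\big(\Delta-n\omega(\Delta)\big)=\delta(\beta-n\beta^2/4)+\beta(1-n\gamma)e.$$
Subtracting, and substituting the values of $c$ and $\beta$, we get
$$F^1_k-F^1_{k+1}\le(nc-1-c-\beta+n\beta\gamma)\,e=\frac n\ell\,\psi(\varepsilon)\,e.$$
By (F2), either $\psi(\varepsilon)=0$, or $\psi(\varepsilon)>0$ and $e=\Delta-w\le0$. In both cases the right side is at most $0$. ∎

**Lemma 10 (Ironing).** *Algorithm 1, extended to unsorted inputs by relabeling, defines a threshold map. For sorted $v$, it satisfies $r(v,v-\tau(v))\le r(v,F^1)$.*

*Proof.* Let $\hat t$ be the Euclidean projection of $t\in\mathbb R^n$ onto the nondecreasing sequences. We use two standard descriptions of $\hat t$ (Barlow et al., 1972, Chapter 1):

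- $\hat t_i=\max_{h\le i}\min_{j\ge i}\bar t_{\{h,\dots,j\}}$.
- The partial sums of $\hat t$ form the greatest convex minorant of the partial sums of $t$.

By the first, $t\mapsto\hat t$ is continuous and order preserving. By the second, it preserves the total and increases no partial sum. Also, if $\hat t_i<\hat t_{i+1}$, the minorant touches the original partial sums at $i$, so $t_i\le\hat t_i<\hat t_{i+1}\le t_{i+1}$. Thus $t_i\ge t_{i+1}$ implies $\hat t_i=\hat t_{i+1}$.

Apply this to $t=v-F^1$. By part 3 of Lemma 9, tied candidates receive equal thresholds. So $\tau$ does not depend on how ties are sorted, and it is continuous and anonymous on the whole cube. Part 1 gives the required sum. Raising one score traces a segment made of finitely many pieces, each with a fixed sorted order. By part 2, $\tau$ is nondecreasing along each piece. Hence $\tau$ is a threshold map.

Finally, summation by parts gives
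$$\langle v,(v-\tau(v))-F^1\rangle=\sum_{i<n}(v_i-v_{i+1})\sum_{j\le i}(t_j-\hat t_j)\ge0.\qquad∎$$

Lemmas 8 and 10 prove Theorem 2.

### A.2 Regret of the Leave-One-Out Lottery (Theorem 3)

By Lemma 8, it suffices to show that $r(v,v-\tau(v))\le\delta\mu$ for every sorted $v\in[0,w]^n$.

**The case $k=1$.** Let $\bar v$ be the mean score and $t=\frac n\ell(v_1-\bar v)\in[0,w]$. By Cauchy–Schwarz, $\|v-\bar v\mathbf 1\|_2^2\ge\frac n\ell(v_1-\bar v)^2$. The regret is therefore
$$v_1-\bar v-\frac n\ell\|v-\bar v\mathbf 1\|_2^2\le\frac\ell nt-t^2.$$
Here $\delta_*=\ell/(2n)$. The right side is largest on $[0,w]$ at $t=\delta$, where it equals $\delta\mu$.

From now on $k\ge2$. By Lemma 10, it suffices to show that $r(v,F^1)\le\delta\mu$.

**Step 1: the linear rule.** Let $d=v-\delta\mathbf 1_T$ and
$$\mathcal E=d^\top(I-K)d=\sum_{i<j}K_{ij}(d_i-d_j)^2.$$
We have $\mathbf 1_T^\top(I-K)d=ck\ell(\bar v_T-\bar v_B-\delta)$ and $c\ell=1-\varepsilon$. Thus
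$$
r(v,F^0)=\langle v,\mathbf 1_T-F^0\rangle=\delta\mu+\big(\mu-k(1-\varepsilon)\delta\big)(\bar v_T-\bar v_B-\delta)-\mathcal E\le\delta\mu-\mathcal E,
$$
where the inequality uses (F1). It remains to prove that the cost $W=\langle v,F^0-F^1\rangle$ of the corrections is at most $\mathcal E$.

Put $\alpha_i=v_i-\bar v_H$ for $i\in H$, and $\alpha_j=\bar v_J-v_j$ for $j\in J$. The matrix $I-K$ multiplies zero-sum vectors supported on $H$ by $1+a$, and those supported on $J$ by $1+a'$. After removing these components and adding a constant, $d$ takes the values $e,\ e-y,\ x,\ 0$ on $H,\ \{k\},\ \{k+1\},\ J$. Hence
$$
\mathcal E=\mathcal E_0+(1+a)\sum_{i\in H}\alpha_i^2+(1+a')\sum_{j\in J}\alpha_j^2,\tag{6}
$$
where
$$\mathcal E_0=x^2+y^2+c\,(k\ell e^2-2kex-2\ell ey+2xy).$$

**Step 2: reduction to one pair.** Let $\mathbb E$ denote the average over $(i,j)\in H\times J$, so that $\mathbb E\alpha_i=\mathbb E\alpha_j=0$. Step 3 of the algorithm gives
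$$W=\mathbb E\big[M_{ij}(\Delta+\alpha_i+\alpha_j)\big]-Qy-Px.$$
Put $y_i=y+\alpha_i=v_i-v_k\ge0$ and $x_j=x+\alpha_j=v_{k+1}-v_j\ge0$. Then
$$
\Delta_i=\Delta-\frac{y_i}{k-1},\qquad \Delta_j=\Delta-\frac{x_j}{\ell-1}.\tag{7}
$$
For fixed $v$ and $j$, (7) shows that $M_{ij}=\phi(\alpha_i)$ for a function $\phi$ with Lipschitz constant at most $\beta k\gamma\le\beta$. Subtracting $\phi(0)$ does not change the average of $M_{ij}\alpha_i$ over $i$. So
$$\mathbb E[M_{ij}\alpha_i]\le\beta\,\mathbb E\alpha_i^2\le a\sum_{i\in H}\alpha_i^2.$$
By reflection, $\mathbb E[M_{ij}\alpha_j]\le a'\sum_{j\in J}\alpha_j^2$.

In view of (6), it now suffices to prove, for each pair $(i,j)\in H\times J$, that
$$
\Delta M_{ij}-Qy_i-Px_j\;\le\;\Phi:=\mathcal E_0+2c(x-kce)\alpha_i+2c(y-\ell ce)\alpha_j+\alpha_i^2+\alpha_j^2.\tag{8}
$$
Indeed, the terms linear in $\alpha_i$ and $\alpha_j$ vanish on averaging. Inequality (8) is invariant under reflection, so we may assume $M_{ij}=P+(\ell-1)P_j$. The rest of the proof uses only (3) and $k,\ell\ge2$.

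**Step 3: removing the positive parts.** For $h\in B$, let $Z_h=y-\ell c(\Delta_h-\delta)$ and $s_h=\ell\beta\Delta_h$. Sortedness gives $s_h\ge0$. Since $(Z_h-s_h/2)^2\ge0$,
$$\ell\Delta_hP_h=s_h(Z_h-s_h/4)_+\le Z_h^2.$$
Write $Z=Z_{k+1}=y-\ell ce$. By (7),
$$Z_j=Z+\frac{\ell c\,x_j}{\ell-1},\qquad P_j-P\le\frac{\beta\ell\gamma\,x_j}{\ell-1}.$$
Since $Qy_i\ge0$, the left side of (8) is at most
$$
\begin{aligned}
\Delta P+(\ell-1)\Delta_jP_j+(P_j-P)x_j
&\le\frac{Z^2+(\ell-1)Z_j^2}{\ell}+\frac{\beta\ell\gamma\,x_j^2}{\ell-1}\\
&=Z^2+2cZx_j+\kappa x_j^2=:U,
\end{aligned}
$$
where $\kappa=\frac{\ell}{\ell-1}(c+\beta/2)^2\le2(c+\beta)^2$.

**Step 4: a quadratic inequality.** Let $\nu=c(k-\ell c)$ and $\tilde e=e-x/\ell$. By (3), $c\le\nu\le1$. All terms involving $y$ cancel in $\Phi-U$, leaving
$$
\Phi-U=\Big(1-\frac\nu\ell\Big)x^2+\ell\nu\,\tilde e^{\,2}
+\big[\alpha_i^2+2c(x-kce)\alpha_i\big]+\big[\alpha_j^2-\kappa(x+\alpha_j)^2\big].
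$$

If $k=\ell=2$, then $\alpha_i=\alpha_j=0$, $\;\nu/\ell=c(1-c)\le\frac14$ and $\kappa\le\frac12$. So $\Phi-U\ge0$.

Otherwise $c+\beta\le\frac13$, and so $\kappa\le\frac29$. Since $(x+\alpha_j)^2\le\frac97x^2+\frac92\alpha_j^2$, the second bracket is at least $-\frac27x^2$. Since $x-kce=(1-kc/\ell)x-kc\,\tilde e$ and $kc\le1$, the first bracket is at least
$$-c^2(|x|+|\tilde e|)^2\ge-\tfrac32c^2x^2-3c^2\tilde e^{\,2}\ge-\tfrac16x^2-c\,\tilde e^{\,2}.$$
Using $\nu/\ell\le\frac12$, we conclude that
$$\Phi-U\ge\big(1-\tfrac12-\tfrac16-\tfrac27\big)x^2+(\ell\nu-c)\tilde e^{\,2}\ge0.$$
This proves (8) and the theorem. ∎

### A.3 Regret Lower Bound (Theorem 4)

We prove a slightly more general statement. Let $k\le\ell$. Take any $\delta\in(0,w]$ and $\varepsilon\in[0,\frac12]$, define $\mu$ by (1), and assume that
$$
\varepsilon=0\quad\text{or}\quad\mu=k(1-\varepsilon)\delta.\tag{9}
$$
We show that every anonymous smooth score rule has $r(v,p(v))\ge\delta\mu$ for some $v$. By (F1), this gives Theorem 4.

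Suppose instead that $r(v,p(v))<\delta\mu$ for all $v$. Let $y=\varepsilon\delta/2$ and $x=k\varepsilon\delta/(2\ell)$, so that $x+y=n\varepsilon\delta/(2\ell)\le\delta$. Consider four sorted profiles. In each, the first $k-1$ scores are $\delta$ and the last $\ell-1$ are $0$. The two remaining scores are:

| | $v^0$ | $v^1$ | $v^2$ | $v^3$ |
|---|---|---|---|---|
| candidate $k$ | $\delta$ | $\delta-y$ | $x$ | $\delta$ |
| candidate $k+1$ | $0$ | $0$ | $0$ | $x$ |

Let $\sigma_s$ be the total probability of the last $\ell$ candidates at $v^s$.

At $v^0$ the regret is $\delta\sigma_0$, so $\sigma_0<\mu$. By anonymity, $p_k(v^0)=1-\sigma_0/k$ and $p_{k+1}(v^0)=\sigma_0/\ell$.

At $v^1$ the regret is $\delta\sigma_1-y(1-p_k(v^1))$. Property (S) gives $1-p_k(v^1)\le\mu/k+y$. Using (9),
$$\sigma_1<\mu+\frac y\delta\Big(\frac\mu k+y\Big)=\mu+y\Big(1-\frac\varepsilon2\Big).$$

At $v^3$ the regret is $\delta\sigma_3-x\,p_{k+1}(v^3)$. Property (S) gives $p_{k+1}(v^3)\le\mu/\ell+x$. Using (9) again,
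$$\sigma_3<\mu+\frac x\delta\Big(\frac\mu\ell+x\Big)=\mu+\frac k\ell\,x\Big(1-\frac\varepsilon2\Big).$$

Applying (S) to the move from $v^1$ to $v^2$ gives $\sigma_2\le\sigma_1+\delta-x-y$.

Finally, start at $v^2$ and raise candidate $k+1$ from $0$ to $\delta$. The result is a permutation of $v^3$. By anonymity, this candidate's probability moves from $\sigma_2/\ell$ to $1-\sigma_3/k$. By (S), it rises by at most $\delta$. Therefore
$$
1-\delta\le\frac{\sigma_3}{k}+\frac{\sigma_2}{\ell}
<\frac{n\mu}{k\ell}+\frac\delta\ell-\frac{\varepsilon(x+y)}{2\ell}=1-\delta,
$$
where the equality is (1). This is a contradiction. ∎

### A.4 Worst-Case Regret of the Clipped Linear Lottery (Corollary 5)

By reflection we may assume $k\le\ell$. Let $v$ be sorted and $q=q(v)$. The vector $v+b\mathbf 1-q$ is positive only where $q_i=1$, and negative only where $q_i=0$. Hence $r(v,q)\le\langle q,\mathbf 1_T-q\rangle$, as in Appendix A.2 of GFS.

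Let $g=\bar q_T-\bar q_B\in[0,w]$ and $t=\min\{w,\frac12\}$. Replacing $q$ by its means on $T$ and $B$ can only increase $\langle q,\mathbf 1_T-q\rangle$. So
$$r(v,q)\le\frac{k\ell}{n}\,g(1-g)\le\frac{k\ell}{n}\,t(1-t).$$
Appendix A.3, applied with $\varepsilon=0$ and $\delta=t\ell/(\ell+1)$, gives $wR^*\ge\frac{\ell}{\ell+1}\cdot\frac{k\ell}{n}t(1-t)$. This proves the first claim.

Now let $k\ge2$ and consider slope $s$. Raising one score from the zero profile by a small $\eta$ changes the probabilities by $2s\eta(1-1/n)$ in $\|\cdot\|_1$; this is the tightness example of GFS. Smoothness therefore forces $s\le1+\frac1{n-1}$.

Take $\delta,\varepsilon,\mu$ as in Section 4. Since $s\delta\le1$, no clipping occurs at $v=\delta\mathbf 1_T$, and $r=\frac{k\ell}{n}\delta(1-s\delta)$ there. By (1), this exceeds $\delta\mu$ provided that
$$\frac1{n-1}<\frac1\ell-\frac{n\varepsilon^2}{4\ell^2},\qquad\text{that is,}\qquad\frac{n\varepsilon^2}{4\ell}<\frac{k-1}{n-1}.$$
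This holds because $\psi(\varepsilon)\ge0$ gives
$$\frac{n\varepsilon^2}{4\ell}\le\frac\varepsilon2\le\Big(1-\frac1\ell\Big)\varepsilon\le\frac{k-1}{n}<\frac{k-1}{n-1}.\qquad∎$$

### A.5 Regret on Every Instance (Lemma 7 and Theorem 6)

*Proof of Lemma 7.* Lower candidate $i$'s score successively to $v_{i+1},v_{i+2},\dots,v_j$, keeping all other scores fixed. Let $\theta^s\in\mathbb R^n$ be the change in probabilities during the move from $v_s$ to $v_{s+1}$.

When the moving score reaches $v_h$, anonymity gives candidates $i$ and $h$ equal probabilities. By (S), $-\theta^s_i\le v_s-v_{s+1}$. Therefore
$$p_i-p_h=\sum_{s=i}^{h-1}(\theta^s_h-\theta^s_i)\le(v_i-v_h)+\sum_{s=i}^{j-1}(\theta^s_h)_+,$$
and so $E_{ih}\le\sum_{s=i}^{j-1}(\theta^s_h)_+$. Property (S) also gives $\sum_h(\theta^s_h)_+\le v_s-v_{s+1}$. Summing over $h$ proves the first inequality. The second follows by applying the first to the rule $v\mapsto\mathbf 1-p(w\mathbf 1-v)$. ∎

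*Proof of Theorem 6.* By the averaging argument in Section 3, it suffices to show that every anonymous smooth score rule satisfies
$$\langle v,p(v)-q(v)\rangle\le\tfrac12\min\{w,1\}^2\quad\text{for all sorted }v.$$
Dividing by $w$ then gives the stated bound.

Let $d=p(v)-q(v)$, and let $A=\{i:0<q_i<1\}$ be the lottery pool. If $A$ is empty, then $q$ selects a best set and $\langle v,d\rangle\le0$. Otherwise $A$ is an interval of indices. Its largest and smallest scores $v^+,v^-$ satisfy $v^+-v^-\le\min\{w,1\}$.

If $q_i=1$, then $v_i\ge\bar v_A$ and $d_i\le0$. If $q_i=0$, then $v_i\le\bar v_A$ and $d_i\ge0$. Since $d$ sums to zero,
$$
\langle v,d\rangle=\sum_{i=1}^n(v_i-\bar v_A)d_i\le\sum_{i\in A}(v_i-\bar v_A)d_i=\frac1{|A|}\sum_{\substack{i<j\\ i,j\in A}}(v_i-v_j)(d_i-d_j).
$$
Within $A$ we have $q_i-q_j=v_i-v_j$, so $d_i-d_j\le E_{ij}$. Grouping the last sum by $i$ and using Lemma 7 bounds it by $\sum_{i\in A}(v_i-v^-)^2$. Grouping it by $j$ bounds it by $\sum_{j\in A}(v^+-v_j)^2$. Averaging the two bounds gives
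$$
\langle v,d\rangle\le\frac1{2|A|}\sum_{i\in A}\big[(v_i-v^-)^2+(v^+-v_i)^2\big]\le\frac{(v^+-v^-)^2}{2}\le\frac{\min\{w,1\}^2}{2}.
$$

**Tightness.** Let $n=2k$. For sorted $v$ with mean $\bar v$, define
$$\tau(v)=\big(\bar v-\tfrac12\big)\mathbf 1-\frac{v_k-v_{k+1}}{k}\big(\mathbf 1_T-\tfrac12\mathbf 1\big).$$
Tied candidates receive equal thresholds, the sum is correct, and every partial derivative is at least $\frac1n-\frac1{2k}=0$. So $\tau$ extends to a threshold map, and Lemma 8 gives an anonymous smooth score rule $p$.

Take $v=t\mathbf 1_T$ with $t=\min\{w,\frac k{k+1}\}$. Neither rule clips at $v$, and $p_i-q_i=t/(2k)$ for each $i\in T$. Hence $\langle v,p-q\rangle=t^2/2$, and the same holds for every permutation of $v$. As $k\to\infty$, this tends to $\frac12\min\{w,1\}^2$. ∎
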